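\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\call}[2]{\ensuremath{\mathrm{CALL}_{#1,#2}}}
\newcommand{\en}{\operatorname{end}}

\title{Slow epistemic planning:\\ how long can generalised gossiping last?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalised gossip problem, $n$ agents make calls until everybody knows that everybody knows \ldots\ all secrets, up to a given epistemic depth $d$. We ask how long this can take if every call makes some new fact of depth at most $d$ true. For two-way calls we show that the maximum is exactly $\binom{n+d-1}{d+1}$ on every connected communication graph. The bound was known for $d=1$, by an algebraic argument, and our proof is combinatorial. For one-way calls on the complete digraph, with $d$ fixed and $n\to\infty$, we show that the maximum is asymptotically $2^d$ times as large. We also deduce that every solvable two-way instance with positive and negative goals of depth at most $d$ has a plan of at most $\binom{n+d-1}{d+1}$ calls. On a complete graph with a fixed number $n\ge3$ of agents, this is the right order of growth in $d$.
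\end{abstract}

\section{Introduction}

Each of $n$ agents holds a secret, and the agents communicate by calls in which they pass on everything they know. In the classical gossip problem the aim is that every agent should learn every secret. Herzig and Maffre~\cite{HM} and Cooper, Herzig, Maffre, Maris and R\'egnier~\cite{C16,C19} generalised this aim to an arbitrary epistemic depth $d$. At depth 2, for instance, every agent must also know that every agent knows every secret. When all $n\ge4$ agents can call each other, the shortest plans have $(d+1)(n-2)$ two-way calls or $(d+1)(n-1)$ one-way calls~\cite{C16}.

These plans are carefully scheduled. Suppose instead that calls occur in any order, subject only to the rule that each is \emph{useful}: it must make some new fact of depth at most $d$ true. How long can the agents go on? The answer is the worst-case running time of a planner which only checks that it is making progress. Counting facts gives a bound of roughly $n^{d+1}$, which is exponential in the depth.

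The closest earlier result is due to Brouwer, Draisma and Frenk~\cite[Theorem~1.4]{BDF}. They showed that for ordinary two-way gossip, which is the case $d=1$, the maximum is $\binom n2$. Their proof uses the orthogonal group, and they record that an earlier combinatorial proof had problems. There is also a related result on words. Masopust and Thomazo~\cite{MT} showed that the largest depth of the minimal automaton of a $k$-piecewise testable language over $m$ letters is $\binom{k+m}{k}-1$. A plan on a star graph is a word over the leaves, and nested knowledge among the leaves corresponds to its subsequences. General graphs have no such description, since independent calls commute. We know of no earlier study of the question at depth $d\ge2$.

Our main result is that the maximum number of useful two-way calls is exactly
\[
\binom{n+d-1}{d+1}
\]
for all $n\ge2$, all $d\ge1$ and all connected graphs. For example, ten agents on a complete graph can reach depth 3 in 32 calls, but they can also take 495 calls without making a useless one. For a fixed number of agents the maximum is polynomial in $d$.

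Our second result concerns one-way calls on the complete digraph. For fixed $d$ and $n\to\infty$, the maximum is $(2^d+o(1))\,n^{d+1}/(d+1)!$. Thus the two kinds of call, which are asymptotically equivalent for shortest plans, differ by a factor $2^d$ for longest plans.

Section~\ref{sec:def} recalls the model and expresses it in terms of walks. Section~\ref{sec:two} treats two-way calls and Section~\ref{sec:one} one-way calls. In each case we first give a protocol and then prove an upper bound. Section~\ref{sec:neg} applies the two-way bound to negative goals, and Section~\ref{sec:disc} lists some remaining questions.

\section{Epistemic planning and useful calls}\label{sec:def}

We use the model of~\cite{C16}. The agents are the vertices of a graph $G$, whose edges are the permitted calls, and $s_a$ is the secret of agent $a$. A \emph{fluent} of depth $r$ is an expression $K_{a_r}\ldots K_{a_1}s_{a_0}$. Initially, exactly the fluents with $a_1=a_0$ are true, and true fluents remain true.

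If $K_uf$ or $K_vf$ is true before the two-way call \call uv, then afterwards so is $f$ preceded by any non-empty sequence of operators $K_u,K_v$. If $K_uf$ is true before the one-way call \call uv, then $K_vf$ and $K_vK_uf$ are true afterwards, and $u$ learns nothing. We identify $K_vK_v$ with $K_v$.

A \emph{plan} is a finite sequence of calls. It solves Gossip$_G(d)$ if it makes all fluents of depth at most $d$ true. A call in a plan is \emph{$d$-useful} if some fluent of depth at most $d$ is false before it and true after it.

Nested knowledge is carried by chains of messages, an idea which goes back to Chandy and Misra~\cite{CM} and is also used in~\cite{C16}. A \emph{node} is a pair $(v,t)$, standing for agent $v$ after $t$ calls. A \emph{walk} may step from $(v,t-1)$ to $(v,t)$. If the $t$-th call is \call uv, it may also step from $(u,t)$ to $(v,t)$, and in the opposite direction when calls are two-way.

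A word $w=a_0\ldots a_r$ over the agents \emph{holds} at time $t$ if some walk ending by time $t$ visits $a_0,\ldots,a_r$ in this order. One visit may serve for consecutive equal letters. If $t$ is the first such time, we put $\en(w)=(a_r,t)$, and if $t\ge1$ we say that the $t$-th call \emph{establishes} $w$. Since walks can wait, $\en(ww')$ is the earliest end of a walk which starts at $\en(w)$ and visits the letters of $w'$.

For $a_0\ne a_1$, the fluent $K_{a_r}\ldots K_{a_1}s_{a_0}$ is true exactly when $a_0\ldots a_r$ holds. This follows by induction on $t$. Indeed, a walk which completes $w$ during a call has reached an agent $x$ of that call beforehand, having matched a proper prefix $w'$ of $w$. So $w'x$ already held, and the remaining letters are matched within the call, which is precisely the effect of a call described above. Repeating a letter does not change when a word holds. Hence \emph{a call is $d$-useful if and only if it establishes a word of length at most $d+1$}.

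The same description shows that the words of length at most $d+1$ established by a call depend only on which such words, ending in one of its two agents, held before it. We can therefore exchange two consecutive calls with no common agent without changing what either establishes. We can also delete a call which is not $d$-useful without changing the subsequent values of fluents of depth at most $d$.

When we consider some calls of a plan \emph{on their own}, we mean that they are executed from the initial state. The following lemma applies to both kinds of call.

\begin{lemma}\label{lem:old}
Let $Q$ be a block of consecutive calls of a plan. If $a_0a_1$ holds before $Q$ and a call $c$ of $Q$ establishes $a_0\ldots a_r$, then $r\ge2$ and $c$ is $(r-1)$-useful in $Q$ on its own.
\end{lemma}

\begin{proof}
Choose a walk which completes $a_0\ldots a_r$ at $c$ and matches $a_0a_1$ before $Q$. Let $x$ be its position when $Q$ begins, and let $a_i\ldots a_r$ be the letters still to be matched, so that $2\le i\le r$. The word $xa_i\ldots a_r$ has length at most $r$ and holds after $c$ in $Q$ on its own. If it held before $c$, then joining the two walks would show that $a_0\ldots a_r$ held before $c$ in the whole plan.
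\end{proof}

\section{Maximising the number of useful calls}\label{sec:two}

In this section calls are two-way. For $n\ge2$ and $d\ge0$, put $F(n,d)=\binom{n+d-1}{d+1}$. Then
\begin{equation}\label{eq:rec}
F(n,0)=n-1,\qquad F(n,d)=\sum_{m=2}^{n}F(m,d-1)\quad(d\ge1).
\end{equation}
Our protocol brings the agents in one at a time. Each newcomer starts a complete run of the protocol for the previous depth.

\begin{proposition}\label{prop:two}
If $G$ is connected, $n\ge2$ and $d\ge1$, then there is a plan on $G$ of $F(n,d)$ calls, all of which are $d$-useful.
\end{proposition}

\begin{proof}
Let $H$ be a connected graph with $m\ge2$ vertices and let $x$ be one of them. Number the vertices $v_1=x,v_2,\ldots,v_m$ so that each $v_k$ with $k\ge2$ has an earlier neighbour. Let $H_k$ be the subgraph induced by $v_1,\ldots,v_k$. The plan $\Pi_d(H,x)$ consists of passes $k=2,\ldots,m$:
\begin{quote}
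if $d=0$: in pass $k$, agent $v_k$ calls an earlier neighbour;\\
if $d\ge1$: pass $k$ is $\Pi_{d-1}(H_k,v_k)$.
\end{quote}
By~\eqref{eq:rec}, it has $F(m,d)$ calls.

We show by induction on $d$ that every call of $\Pi_d(H,x)$ establishes a word of length at most $d+2$ beginning with $x$. For $d=0$, pass $k$ establishes $xv_k$.

Let $d\ge1$. Agent $v_k$ takes part in no call before pass $k$, so the earlier passes have no influence on words beginning with $v_k$. By the induction hypothesis,
\begin{equation}\label{eq:pass}
\text{each call of pass $k$ establishes a word $v_kw$ of length at most $d+1$.}
\end{equation}
In particular, the first call of pass $k$ involves $v_k$. By induction on $k$, the other agent in this call already knows $s_x$, so the call establishes $xv_k$. No walk leaves $v_k$ before this call. Hence $xv_kw$ is established together with $v_kw$, which completes the induction.

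By~\eqref{eq:pass}, every call of $\Pi_d(G,x)$ is $d$-useful.
\end{proof}

For $d=2$ and the path $1,2,3,4$, the ten calls and a word established by each are:
\[
\begin{array}{l|c|ccc|cccccc}
\text{call}&12&23&12&23&34&23&34&12&23&34\\ \hline
\text{word}&21&32&31&313&43&42&424&41&413&414
\end{array}
\]
A similarly nested sequence of $\binom{n+1}{3}$ calls is used in~\cite[Lemma~2.5]{BDF} for another purpose, namely to obtain irredundant products of lossy calls.

For the upper bound, we rearrange an arbitrary plan into groups of calls, each of which behaves like a plan for depth $d-1$. We then show that the groups cannot be too large.

\begin{theorem}\label{thm:two}
For $n\ge2$ and $d\ge1$, a plan of two-way calls on $n$ agents contains at most $\binom{n+d-1}{d+1}$ calls which are $d$-useful.
\end{theorem}

\begin{proof}
We use induction on $d$. The \emph{value} of a call is the set of secrets held by its two agents just after it. The \emph{height} of a value $S$ is the largest $j$ for which there is a chain $S=S_0\subsetneq S_1\subsetneq\cdots\subsetneq S_j$ of values of calls in the plan.

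If two calls share an agent, the value of the earlier is contained in that of the later. So either they have the same value, or the earlier has greater height. Gather the calls of each value $S$ into a consecutive \emph{group} $Q_S$, keeping their order, and arrange the groups by non-increasing height. This preserves the order of any two calls which share an agent. It therefore preserves the value and the usefulness of every call. Let $m_S\ge2$ be the number of agents taking part in $Q_S$.

\medskip\noindent\textbf{Sizes of the groups.}
We claim that, for each height $j$ which occurs,
\begin{equation}\label{eq:size}
\sum_{S\text{ of height }j}(m_S-1)\le n-1-j.
\end{equation}
Consider the moment at which all groups of height at least $j$ have been executed. The groups of height $j$ have disjoint sets of agents, and all agents of such a group $Q_S$ now hold the same set $S$. So the number of distinct sets now held is at most $n-\sum(m_S-1)$.

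On the other hand, take a chain $S_0\subsetneq\cdots\subsetneq S_j$ starting at a value of height $j$. The set $S_0$ is now held. Each $S_i$ with $i\ge1$ is the value of a later call, and hence is a union of sets now held. One of these is contained in $S_i$ but not in $S_{i-1}$. Thus at least $j+1$ distinct sets are held. This proves~\eqref{eq:size}, and shows also that $j\le n-2$.

\medskip\noindent\textbf{Useful calls in a group.}
We claim that at most $F(m_S,d-1)$ calls of $Q_S$ are $d$-useful in the whole plan. No agent holds the set $S$ before $Q_S$. Each agent of $Q_S$ acquires $S$ in its first call of the group and learns no further secret in the group.

For $d=1$, a useful call of $Q_S$ is therefore the first call in $Q_S$ of one of its agents. The opening call is the first for two agents, so there are at most $m_S-1=F(m_S,0)$ useful calls.

For $d\ge2$, it suffices by the induction hypothesis to show that each $d$-useful call $c$ of $Q_S$ is $(d-1)$-useful in $Q_S$ on its own. Let $c$ establish $w=a_0\ldots a_r$, where $1\le r\le d$ and consecutive letters are different. If $a_0a_1$ holds before $Q_S$, we apply Lemma~\ref{lem:old}. Otherwise $a_0a_1$ is established by the first call $c'$ of $a_1$ in $Q_S$.
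\begin{itemize}
\item If $r=1$, then $c=c'$. In $Q_S$ on its own this call reveals the secret of $a_1$, so it is 1-useful.
\item If $r\ge2$, then during $Q_S$ the word $w$ holds as soon as a walk starting from $a_1$ at $c'$ has visited $a_2,\ldots,a_r$. This is exactly when $a_1\ldots a_r$ holds in $Q_S$ on its own. So $c$ establishes there a word of length at most $d$.
\end{itemize}

\noindent\textbf{Summation.}
The function $x\mapsto F(x+1,d-1)=\binom{x+d-1}{d}$ counts the multisets of size $d$ from $x$ objects, so it is increasing and superadditive. By~\eqref{eq:size}, the groups of height $j$ together contain at most $F(n-j,d-1)$ calls which are $d$-useful. Summing over $j=0,\ldots,n-2$ and using~\eqref{eq:rec} gives $F(n,d)$.
\end{proof}

On a connected graph, a useful call is available whenever Gossip$_G(d)$ is not yet solved. To see this, let $wa$ be a shortest word which does not hold. The set of agents $u$ for which $wu$ holds contains the last letter of $w$ but not $a$, and a call along any edge leaving this set is useful. We obtain the following.

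\begin{corollary}
Let $G$ be connected, $n\ge2$ and $d\ge1$. Making arbitrary $d$-useful two-way calls for as long as possible always solves Gossip$_G(d)$, and takes exactly $\binom{n+d-1}{d+1}$ calls in the worst case.
\end{corollary}

\section{One-way communications}\label{sec:one}

With one-way calls, an agent can listen to the others without revealing its own secret. Each newcomer can then be used twice, first as an observer and then as a source.

\begin{proposition}\label{prop:one}
For $n\ge2$ and $d\ge1$, there is a plan of one-way calls on the complete digraph which has at least $\sum_{r=1}^{d}2^r\binom{n}{r+1}$ calls, all of them $d$-useful.
\end{proposition}

\begin{proof}
We define plans $P_n$ on agents $1,\ldots,n$, in which each call is labelled by a word. The plan $P_1$ is empty, and $P_n$ has four passes:
\begin{enumerate}
\item \call in, labelled $in$, for each $i<n$;
\item the calls of $P_{n-1}$ with their labels, where each \call uv with label $w$ is immediately followed by \call vn with label $wn$;
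\item \call ni, labelled $ni$, for each $i<n$;
\item the calls of $P_{n-1}$ again, with each label $w$ replaced by $nw$.
\end{enumerate}
By induction, each call establishes its label. This is clear in passes 1 and 3. In the first two passes agent $n$ sends nothing, so words without $n$ are established as in $P_{n-1}$, and each $wn$ is established one call after $w$. In pass 4, a word $nw$, where $w$ omits $n$, holds exactly when $w$ holds in this pass on its own.

The labels are the words of at least two distinct letters which first decrease and then increase, either part possibly being empty. There are $2^r\binom n{r+1}$ of length $r+1$. It remains to delete the calls which are not $d$-useful.
\end{proof}

This protocol is asymptotically the longest. We can no longer sort the plan into groups, because a sender need not hold the same secrets as the receiver. We use heights instead to arrange the agents in levels, between which information travels only upwards.

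\begin{theorem}\label{thm:one}
For fixed $d\ge1$ and $n\to\infty$, a plan of one-way calls on $n$ agents contains at most $(2^d+o(1))\,n^{d+1}/(d+1)!$ calls which are $d$-useful.
\end{theorem}

\begin{proof}
Let $W_r(\alpha,n)$ be the maximum, over all one-way plans on $n$ agents and all sets $A$ of $\alpha$ agents, of the number of distinct nodes $\en(w)$, where $w$ has length $r$ and begins in $A$. Words may be padded by repeating letters, so the number of $d$-useful calls is at most $W_{d+1}(n,n)$.

Define the power series in $z$
\[
\psi(\alpha,n)=z\,e^{nz}\int_0^{\alpha}\cosh((n-u)z)\,du .
\]
Note that $1+\psi(n,n)=e^{nz}\cosh(nz)=(1+e^{2nz})/2$. We write $[z^r]$ for the coefficient of $z^r$, $\preceq$ for coefficientwise inequality, and $x_+$ for $\max(x,0)$. We prove by induction on $r$ that
\begin{equation}\label{eq:ind}
W_r(\alpha,n)\le[z^r]\,\psi(\alpha,n)+o(n^r),\qquad\text{uniformly in }0\le\alpha\le n.
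\end{equation}
The theorem is the case $r=d+1$, $\alpha=n$. For $r=1$ we have $W_1(\alpha,n)=\alpha$, as required.

Assume~\eqref{eq:ind} for all lengths up to $r$. Fix a plan and a set $A$, and consider words $w=a_0\ldots a_r$ with $a_0\in A$. Fix $0<\varepsilon<1$ and put $g=\lceil\varepsilon n\rceil$. Below, constants in $O(\cdot)$ depend only on $r$. Terms $o(\cdot)$ may also depend on $\varepsilon$, but are uniform in everything else.

\medskip\noindent\textbf{Step 1: heights.}
For a node $p$, let $S(p)$ be the set of secrets of agents of $A$ known at $p$. The \emph{height} $h(p)$ is the largest $j$ for which there is a chain $S(p)=U_0\subsetneq\cdots\subsetneq U_j$, each member of which is a union of sets $S(p')$ with $p'$ at the same time as $p$. A union of this kind at one time is also one at every earlier time. Hence $h$ never increases along a walk, and it decreases whenever $S$ grows. Also $h\le\alpha$.

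The \emph{$j$-entry} of an agent is its first node of height at most $j$. If $a_0\ne a_1$, then the set held by $a_1$ grows at $p=\en(a_0a_1)$. So $p$ is the $j$-entry of $a_1$ for $j=h(p)\le\alpha-1$.

\medskip\noindent\textbf{Step 2: levels and intervals.}
Consider each integer $q\ge1$ such that some node has height at least $qg$. Note that $q\le1/\varepsilon$. Let $t_q$ be the last time at which there is such a node, and fix a chain of unions $U_0\subsetneq\cdots\subsetneq U_{qg}$ at that time. The \emph{$q$-level} of a node $p$ is the least $y\in\{1,\ldots,q-1\}$ with $S(p)\subseteq U_{yg}$, or $q$ if there is none. Levels never decrease along walks.

At any time $t\le t_q$, and for each $1\le i\le qg$, some agent holds a set contained in $U_i$ but not in $U_{i-1}$. These agents are distinct, so
\begin{equation}\label{eq:full}
\text{at every time $t\le t_q$, each $q$-level contains at least $g$ agents.}
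\end{equation}

A call can change the levels only of its receiver. Taking all $q$ together, at most $n\varepsilon^{-2}$ calls change a level. We can therefore cut time into at most $\varepsilon^{-3}+\varepsilon^{-1}+1$ intervals so that each $t_q$ ends an interval, and at most $g$ calls change a level between the first and last times of any interval.

\medskip\noindent\textbf{Step 3: reduction to one height.}
Three kinds of word contribute few nodes $\en(w)$.
\begin{itemize}
\item Words with $a_0=a_1$ contribute at most $n^r$.
\item Words for which $\en(a_0a_1)$ and $\en(w)$ lie in different intervals contribute at most $n^r$ per interval. This follows from Lemma~\ref{lem:old}, since any plan has at most $n^r$ calls which are $(r-1)$-useful.
\item Words with $a_0\ne a_1$ and $h(\en(a_0a_1))<g$ contribute at most $gn^r$, since this height and $a_1\ldots a_r$ determine $\en(w)$.
\end{itemize}
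For $g\le j\le\alpha-1$, let $N_j$ be the number of nodes contributed by the remaining words with $h(\en(a_0a_1))=j$. We will show that
\begin{equation}\label{eq:Nj}
N_j\le[z^r]\,e^{nz}\cosh((n-j)z)+O(gn^{r-1})+o(n^r).
\end{equation}
The main term is non-increasing in $j$, so its sum is at most its integral over $[0,\alpha]$, which is $[z^{r+1}]\psi(\alpha,n)$. All other contributions total $O(\varepsilon n^{r+1})+o(n^{r+1})$. As $\varepsilon$ is arbitrary, \eqref{eq:Nj} completes the induction.

Fix $j$, and put $q=\lfloor j/g\rfloor$ and $k=n-qg\le n-j+g$. From now on, levels are $q$-levels. We consider only times up to $t_q$, which include all nodes counted by $N_j$.

Divide the agents having a $j$-entry by then into \emph{batches}, according to the interval and the level of this entry. List the batches $B_1,\ldots,B_M$ in order of interval and, within an interval, by decreasing level. The number $M$ is bounded in terms of $\varepsilon$. Let $B_i$ have size $\beta_i$, level $y_i$ and interval $I_i$, and let $\tau_i$ be the first time of $I_i$. Put $X_i=B_1\cup\cdots\cup B_i$, and let $x_{i,y}$ be the number of agents of $X_i$ on level $y$ at time $\tau_i$. Define
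\[
f_i=\sum_{y<y_i}x_{i,y},\qquad E_i=\sum_{y=1}^q(x_{i,y}-g)_+,\qquad \gamma_i=(\beta_i-f_i-g)_+ .
\]
We also put $X_0=\emptyset$, $\tau_0=0$ and $E_0=0$.

\medskip\noindent\textbf{Step 4: the contribution of a batch.}
Let $V_i$ be the number of nodes counted by $N_j$ which arise from words with $a_1\in B_i$. For $y\ge y_i$, let $m_y$ be the number of agents having a node of height at most $j$ on level $y$ during $I_i$. Such an agent belongs to $X_i$ if its level is constant during $I_i$. There are at most $g$ changes of level in $I_i$, so
\begin{equation}\label{eq:m}
m_y\le x_{i,y}+g,\qquad
m:=\sum_{y\ge y_i}m_y\le|X_i|-f_i+2g\le|X_{i-1}|+\gamma_i+3g.
\end{equation}
Also $\beta_i\le m_{y_i}$ and $m\le3n$.

The nodes $\en(a_0a_1),\en(a_0a_1a_2),\ldots,\en(w)$ lie on one walk within $I_i$. Their heights are at most $j$, and their levels start at $y_i$ and never decrease. Cut $a_1\ldots a_r$ into factors according to these levels, and fix the length $\ell_y$ of the factor on each level $y$.

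There are at most $W_{\ell_{y_i}}(\beta_i,m_{y_i})$ possibilities for the node at which the first factor ends. Given the node $p$ at which one factor ends, there are at most $W_{\ell_y}(m_y,m_y)$ possibilities for the end of the next non-empty factor, on level $y$.

To justify both statements, let $R$ be the set of nodes of height at most $j$ in the first case, and the set of nodes reachable from $p$ in the second. No walk leaves $R$, and the first letter of the factor is matched at that agent's first node in $R$. Keep only those calls of $I_i$ whose two nodes lie in $R$ and on the level $y$ of the factor. They form a plan on the $m_y$ agents counted above. A walk for the factor in this plan gives a walk in the original plan from that first node. Conversely, an earliest walk for the factor in the original plan uses only calls that we have kept. So the end of the factor in the smaller plan determines its end in the original plan.

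Sum over the lengths $\ell_y$ and apply the induction hypothesis. The number of terms is bounded in terms of $r$ and $\varepsilon$, so
\begin{align*}
V_i&\le[z^r]\,\psi(\beta_i,m_{y_i})\prod_{y>y_i}\bigl(1+\psi(m_y,m_y)\bigr)+o(n^r)\\
&=[z^r]\,z\,e^{mz}\int_0^{\beta_i}\cosh((m_{y_i}-u)z)\prod_{y>y_i}\cosh(m_yz)\,du+o(n^r).
\end{align*}

Replace each factor $\cosh(\mu z)$ of the integrand by $\cosh((\mu-2g)_+z)$. The derivative of a factor with respect to $\mu$ is $z\sinh(\mu z)\preceq\mu z^2\cosh(\mu z)$, and the values $\mu$ sum to at most $3n$. So the integrand decreases coefficientwise by at most $6gn\,z^2e^{3nz}$, which changes the bound by $O(\beta_ign^{r-2})$.

By~\eqref{eq:m}, the new value of $\mu$ is at most $(x_{i,y}-g)_+$ for $y>y_i$, and at most $(x_{i,y_i}-g)_++2g-u$ for $y=y_i$. The new values thus sum to at most $(E_i-u)_++2g$. We now use $\cosh(\mu z)\cosh(\mu'z)\preceq\cosh((\mu+\mu')z)$ and the bound on $m$ in~\eqref{eq:m}. Dropping the terms $2g$ and $3g$ costs a further $O(\beta_ign^{r-2})$, and we obtain
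\begin{equation}\label{eq:V}
V_i\le[z^r]\,z\,e^{(|X_{i-1}|+\gamma_i)z}\int_0^{\beta_i}\cosh((E_i-u)_+z)\,du+O(\beta_ign^{r-2})+o(n^r).
\end{equation}

\medskip\noindent\textbf{Step 5: a constraint linking the batches.}
Keeping all levels occupied as in~\eqref{eq:full} leaves only $k$ agents to spare. We claim that this gives
\begin{equation}\label{eq:budget}
E_i+\sum_{l>i}\gamma_l\le k\qquad(0\le i\le M).
\end{equation}
Choose $Z_0\subseteq X_i$ of size $E_i$ so that, at time $\tau_i$, every level contains at least $g$ agents outside $Z_0$. Let $\Lambda=\{l>i:\gamma_l>0\}$ and $Z=Z_0\cup\bigcup_{l\in\Lambda}B_l$. We look for agents outside $Z$.

Put $\eta_0=0$. For $b=1,2,\ldots$, as long as possible, let $l_b$ be the largest $l\in\Lambda$ with $y_l>\eta_{b-1}$, and put $\eta_b=y_{l_b}$. This gives $l_1>\cdots>l_s$ and $\eta_1<\cdots<\eta_s$, where $s\ge0$.

Consider the agents whose level at time $\tau_{l_b}$ is strictly between $\eta_{b-1}$ and $\eta_b$. None belongs to a batch $B_l$ with $l\in\Lambda$ and $l>l_b$, because the members of such a batch enter at time $\tau_{l_b}$ or later, on a level at most $\eta_{b-1}$. The rest of $Z$ is contained in $X_{l_b}$. So at most $f_{l_b}$ of these agents are in $Z$. In the same way, at time $\tau_i$ each level above $\eta_s$ contains at least $g$ agents outside $Z$.

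These $s+1$ families of agents are disjoint, since the higher families are observed no later than the lower ones and levels never decrease. By~\eqref{eq:full},
\[
n-|Z|\ge(q-s)g-\sum_{b=1}^sf_{l_b}\ge qg-\sum_{l\in\Lambda}(f_l+g).
\]
As $|Z|=E_i+\sum_{l\in\Lambda}\beta_l$, this is~\eqref{eq:budget}.

\medskip\noindent\textbf{Step 6: summing over the batches.}
Put $k_i=k-\sum_{l>i}\gamma_l$. By~\eqref{eq:budget} we have $k_i\ge E_i\ge0$, so we may replace $E_i$ by $k_i$ in~\eqref{eq:V}. Split the integral at $\gamma_i$. Since $k_i-\gamma_i=k_{i-1}\ge0$,
\begin{align*}
z\,e^{\gamma_iz}\int_0^{\gamma_i}\cosh((k_i-u)z)\,du
&=e^{\gamma_iz}\cosh(k_iz)-\cosh(k_{i-1}z)\\
&\qquad-(e^{\gamma_iz}-1)\sinh(k_{i-1}z)\\
&\preceq e^{\gamma_iz}\cosh(k_iz)-\cosh(k_{i-1}z),\\[1ex]
z\,e^{\gamma_iz}\int_{\gamma_i}^{\beta_i}\cosh((k_i-u)_+z)\,du
&\preceq(e^{\beta_iz}-e^{\gamma_iz})\cosh(k_iz).
\end{align*}
Hence the main term of~\eqref{eq:V} is at most
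\[
[z^r]\Bigl(e^{|X_i|z}\cosh(k_iz)-e^{|X_{i-1}|z}\cosh(k_{i-1}z)\Bigr).
\]
The sum over $i$ telescopes and is at most $[z^r]\,e^{nz}\cosh(kz)$. The errors sum to $O(gn^{r-1})+o(n^r)$, because $\sum\beta_i\le n$ and $M$ is bounded. Finally, $k\le n-j+g$ gives~\eqref{eq:Nj}.
\end{proof}

Proposition~\ref{prop:one} and Theorem~\ref{thm:one} have the same leading term. Thus, on complete networks and for each fixed $d$, the ratio of the one-way maximum to the two-way maximum tends to $2^d$.

\section{Length of plans with negative goals}\label{sec:neg}

We return to two-way calls. An instance of Gossip-neg$_G(d)$ requires some fluents of depth at most $d$ to be true and others to be false. Deciding whether a plan exists is NP-complete~\cite{C16}, even at depth 1 on complete graphs with all fluents specified~\cite{FJK}. It is shown in~\cite{C16} that a solvable instance with $m$ goals has a plan of length at most $md(n-1)$. However, $m$ may be exponential in $d$. Deleting the calls which are not $d$-useful and applying Theorem~\ref{thm:two} gives a bound independent of $m$, which extends~\cite[Corollary~1.5]{BDF} to all depths.

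\begin{corollary}\label{cor:neg}
For any graph $G$ on $n\ge2$ agents and any $d\ge1$, every solution plan for an instance of Gossip-neg$_G(d)$ has a subsequence of at most $\binom{n+d-1}{d+1}$ calls which is also a solution plan.
\end{corollary}

For fixed $n$, this bound is $O(d^{n-2})$. We now show that negative goals can force a plan of this order. We use nested words of the kind employed by Karandikar and Schnoebelen~\cite{KS} in their study of piecewise testable languages.

\begin{theorem}\label{thm:neg}
Let $n\ge3$, $d\ge1$ and $q=\lfloor d/(4n-8)\rfloor$. If some vertex of $G$ is adjacent to all the others, then there is a solvable instance of Gossip-neg$_G(d)$ whose solution plans all have at least $(q+1)^{n-2}-1$ calls.
\end{theorem}

\begin{proof}
We may assume that $q\ge1$ and that agent $n$ is adjacent to all the others. Define palindromes by $U_1=1$ and $U_k=(U_{k-1}\,k)^q\,U_{k-1}$. Let $P$ be the plan in which agent $n$ calls the letters of $U_{n-1}$ in turn. A word over $1,\ldots,n-1$ with no two consecutive letters equal holds after $P$ if and only if it is a subsequence of $U_{n-1}$.

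The letter 1 has $L=(q+1)^{n-2}$ occurrences in $U_{n-1}$. For $1\le p\le L$, let $i_{n-1},\ldots,i_2$ be the digits of $p-1$ in base $q+1$, and put
\[
u_p=(1\ (n{-}1))^{i_{n-1}}\cdots(1\ 2)^{i_2}\ 1 .
\]
In the leftmost embedding of $u_p$ in $U_{n-1}$, the factor $(1\ k)^{i_k}$ passes over exactly $i_k$ copies of $U_{k-1}$. So this embedding ends at the $p$-th occurrence of 1. Write the reversal of $u_{L+1-p}$ as $1v_p$. By symmetry, its rightmost embedding begins at the $p$-th occurrence of 1. Hence $u_pv_{p'}$ is a subsequence of $U_{n-1}$ if and only if $p\le p'$. This word has no two consecutive letters equal, and its length is at most $4q(n-2)+1\le d+1$.

Take as goals that every $u_pv_p$ holds and no $u_{p+1}v_p$ holds. The plan $P$ attains them. In any solution plan all the words $u_p$ hold, and they all end with agent 1. If $\en(u_{p+1})$ were no later than $\en(u_p)$, then $u_{p+1}v_p$ would hold because $u_pv_p$ does. So the times of $\en(u_1),\ldots,\en(u_L)$ strictly increase, and the plan has at least $L-1$ calls.
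\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

We have determined how long generalised gossiping can last when every call makes progress. For two-way calls the answer is $\binom{n+d-1}{d+1}$ on every connected graph. For one-way calls on the complete digraph it is asymptotically $2^d$ times as large at each fixed depth $d$. On a complete graph with a fixed number $n\ge3$ of agents, the two-way bound also gives the order $d^{n-2}$ of the shortest plans for the hardest instances with negative goals.

Our one-way result is only asymptotic. We do not know the exact maximum for general $n$ and $d$, nor how it depends on the digraph. For negative goals, Theorem~\ref{thm:neg} concerns fixed $n$ and growing $d$. It remains open whether, for fixed $d$ and growing $n$, some solvable instances require $\Omega(n^{d+1})$ calls.

\end{document}
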